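\documentclass[conference]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dimp}{\mathrm{dim}_{\mathrm p}}
\newcommand{\Dimp}{\mathrm{Dim}_{\mathrm p}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Weak randomness and Kamae's theorem\\ under polynomial time bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary sequence \(y\) of positive lower density selects a subsequence \(x/y\) from every sequence \(x\).
Kamae showed that this preserves normality exactly when \(y\) has zero entropy, and Takahashi proved an analogue for Kolmogorov complexity.
We ask whether the analogue survives when compression must run in polynomial time.
One half does: if \(y\) preserves incompressibility, then \(y\) has polynomial-time compression rate zero.
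The other half holds if \(\mathrm{P}=\mathrm{NP}\), and fails if there are one-way functions secure against circuits.
Assuming exponentially secure pseudorandom generators, we find the exact condition: the subsequences stay incompressible given \(y\) if and only if the prefixes of \(y\) have polynomial-time Kolmogorov complexity \(O(\log n)\).
Under the same assumption, if \(y\) has lower density above \(1/2\) and is not given to the compressor, then preservation forces Kolmogorov complexity \(O(\log^2 n)\), and this order is attained.
\end{abstract}

\section{Introduction}
This paper concerns subsequences of sequences that cannot be compressed in polynomial time.
A fixed set of coordinates extracts a subsequence from every sequence, and one may ask which sets leave a given kind of randomness intact.
For normal numbers and for sequences of maximal complexity rate the known answers are alike: the set must carry information at rate zero.
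Polynomial time lies between these two settings.
We show that, under cryptographic assumptions, its answer is very different.

We write \(S\) and \(\Omega\) for the sets of finite and infinite binary sequences, and \(x_1^n\) for \(x_1\cdots x_n\).
The sequence \(x/y\) consists of the digits \(x_i\) with \(y_i=1\), in their original order; thus \(10110/01101=010\).
If the lengths differ, the longer argument is truncated.
We put \(m_n:=\sum_{i\le n}y_i\) and assume throughout that
\begin{equation}\label{dens}
\liminf_{n\to\infty} m_n/n>0 .
\end{equation}
For a probability \(Q\) on \(\Omega\), \(Q(w)\) is the probability of the prefix \(w\).
Logarithms are binary, and \(K\) is prefix complexity.

By the theorem of Kamae \cite{kamae} and Weiss \cite{weiss}, the following are equivalent:\\
(i) \(y\) has Kamae entropy zero.\\
(ii) \(x/y\) is normal for every normal \(x\).

Van Lambalgen \cite{lambalgen} asked for an algorithmic counterpart.
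Takahashi \cite{tak1,tak2} calls \(y\) weakly random for a computable \(P\) if \(K(y_1^n)/n\) and \(-\frac1n\log P(y_1^n)\) have the same limit.
For such \(y\) of positive density he proved the equivalence of:\\
(i) \(K(y_1^n)=o(n)\).\\
(ii) \(K(x_1^n/y_1^n\,|\,y_1^n)/m_n\to1\) whenever \(K(x_1^n)/n\to1\).

Normality is incompressibility for finite automata \cite{ss}, while \(K\) allows unbounded computation.
We now state the polynomial-time conditions.
A \emph{p-measure} is a probability \(Q\) such that \(Q(w)\) is rational and exactly computable in time polynomial in \(|w|\).
A \emph{p-family} is a family of such measures computed by one algorithm, in time polynomial in \(|w|\) and the length of the index; integer indices are written in unary.
Averaging with the uniform measure costs one bit, so we take measures to be positive when convenient.
Put
\begin{align*}
\dimp(x)&:=\inf_Q\liminf_{n\to\infty}-\tfrac1n\log Q(x_1^n),\\
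\Dimp(x)&:=\inf_Q\limsup_{n\to\infty}-\tfrac1n\log Q(x_1^n),
\end{align*}
where \(Q\) ranges over p-measures.
These are the polynomial-time dimension and strong dimension \cite{lutz,hitchcock,ahlm}.
A \emph{p-martingale} is a positive rational multiple of \(2^{|w|}Q(w)\), for a p-measure \(Q\).
A sequence \(x\) is \emph{p-random} if all p-martingales are bounded along it; then \(\dimp(x)=1\).

We compare four conditions on \(y\).

\smallskip\noindent
(a) Some algorithm prints, in time polynomial in \(n\), a list that contains \(y_1^n\).
Equivalently, \(y_1^n\) has time-bounded Kolmogorov complexity \(O(\log n)\) for some polynomial time bound.

\noindent
(b) For every \(x\) with \(\dimp(x)=1\) and every p-family \(Q(\cdot|v)\),
\begin{equation}\label{adm}
\liminf_{n\to\infty}-\frac1{m_n}\log Q(x_1^n/y_1^n\,|\,y_1^n)\ge1 .
\end{equation}

\noindent
(c) \(\dimp(x/y)=1\) for every \(x\) with \(\dimp(x)=1\).

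\noindent
(d) \(\Dimp(y)=0\).
\smallskip

With lower semicomputable semimeasures in place of p-measures, (d) and (b) become Takahashi's (i) and (ii).
Condition (c) has the form used by Kamae, in which \(y\) is not revealed.

Our negative results use a polynomial-time map \(G\) that sends \(k\) bits to \(k+1\) bits.
It has \emph{security} \(s(k)\) if, for all large \(k\), no circuit of size \(s(k)\) distinguishes its output on a uniform input from a uniform string with advantage \(1/s(k)\).

\smallskip\noindent
(H1) Some \(G\) has security \(k^c\) for every \(c\).

\noindent
(H2) Some \(G\) has security \(2^{\beta k}\) for some \(\beta>0\).
\smallskip

(H1) is equivalent to the existence of one-way functions secure against polynomial-size circuits \cite{hill}.
(H2) follows, for instance, from an exponentially hard one-way permutation \cite{gl}.

We prove (a)\(\Rightarrow\)(b)\(\Rightarrow\)(c)\(\Rightarrow\)(d) with no assumption besides (\ref{dens}).
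If \(\mathrm{P}=\mathrm{NP}\), then (b) is equivalent to (d).
Under (H2), however, (b) is equivalent to (a), so the threshold falls from \(o(n)\) to \(O(\log n)\).
Under (H2) and for lower density above \(1/2\), the largest order of \(K(y_1^n)\) compatible with (c) is \(\log^2n\).

The closest earlier work in polynomial time is by Nandakumar, Pulari, Akhil S and Sarma \cite{npas}, who used one-way functions to separate \(\dimp\) from the rate of time-bounded Kolmogorov complexity.
Nies and Stephan \cite{ns} showed that closure of p-randomness under polynomial-time permutations depends on complexity assumptions.
Those negative results construct particular bad sequences.
Propositions \ref{exact} and \ref{hidden} must handle an arbitrary given \(y\), and they do so by using \(y\) as a secret key.

\section{Results}
We start with two lemmas of a standard kind.

\begin{lemma}\label{glue}
For every p-family \((Q_n)\) there is a p-measure \(R\) with \(R(w)\ge2^{-O(\sqrt n)}Q_n(w)\) whenever \(|w|=n\).
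\end{lemma}
\noindent Proof)
Let \(Q_n'\) be uniform on the first \(\lceil\sqrt n\rceil\) digits and follow the conditional probabilities of \(Q_n\) afterwards.
Put \(R:=\sum_{n\ge1} Q'_n/(n(n+1))\).
The inequality is immediate.
Since \(Q_n'(w)=2^{-|w|}\) for \(n\ge|w|^2\), the sum is computable in polynomial time.
\qed

\begin{lemma}\label{diag}
Suppose that strings \(\sigma_0,\sigma_1,\ldots\), each properly extending the last, are built in stages.
Suppose that at stage \(j\), for any prescribed p-martingale \(D\) and rational \(\eta>0\), we can achieve \(D(\sigma_j)\le D(\sigma_{j-1})+\eta\).
Then the limit \(x\) can be made p-random.
\end{lemma}
\noindent Proof)
List the positive p-martingales as \(D_1,D_2,\ldots\).
At stage \(j\) prescribe \(\eta=2^{-j}\) and
\[E_j:=\sum_{i\le j}2^{-i}D_i/D_i(\sigma_{i-1}).\]
Then \(E_j(\sigma_j)\le E_{j-1}(\sigma_{j-1})+2^{1-j}\), so \(E_j(\sigma_j)\le2\).
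Hence no \(D_i\) tends to infinity along \(x\).

Suppose that a positive p-martingale \(D\) with initial value 1 is unbounded along \(x\).
Let \(D^{(k)}\) be \(D\) frozen once it is at least \(4^k\).
Since \(D^{(k)}(w)=D(w)\) for \(k>|w|\), the sum \(\sum_{k\ge1}2^{-k}D^{(k)}\) is a p-martingale.
It tends to infinity along \(x\), a contradiction.
\qed

\smallskip
Call \(T\subset S\) \emph{reachable} if for every \(\sigma\in S\), p-martingale \(D\) and rational \(\eta>0\), some proper extension \(\rho\in T\) of \(\sigma\) satisfies
\begin{equation}\label{cheap}
D(\rho)\le D(\sigma)+\eta .
\end{equation}
By Lemma \ref{diag}, some p-random sequence then has infinitely many prefixes in \(T\).
By Markov's inequality, a uniformly random extension of \(\sigma\) of any fixed length satisfies (\ref{cheap}) with probability at least \(2\theta\), where
\begin{equation}\label{theta}
\theta:=\frac{\eta}{2(D(\sigma)+\eta)} .
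\end{equation}

\begin{prop}\label{chain}
(a)\(\Rightarrow\)(b)\(\Rightarrow\)(c)\(\Rightarrow\)(d).
If (d) fails, then there is a p-random \(x\) such that the frequency of ones in \(x/y\) does not tend to \(1/2\).
\end{prop}
\noindent Proof)\\
(a) \(\Rightarrow\) (b)\\
Given \(Q(\cdot|v)\), define a p-family by
\[Q_v(w):=2^{|w/v|-|w|}\,Q(w/v\,|\,v).\]
It follows \(Q(\cdot|v)\) at the places selected by \(v\) and is uniform elsewhere.
To prove (\ref{adm}) it suffices to find, for each \(\epsilon>0\), a p-family \((R_n)\) with
\begin{equation}\label{dom}
R_n(w)\ge2^{-\epsilon n}Q_{y_1^n}(w)\quad(|w|=n,\ n\text{ large}).
\end{equation}
Indeed, Lemma \ref{glue} and \(\dimp(x)=1\) then give
\[-\log Q(x_1^n/y_1^n\,|\,y_1^n)\ge m_n-\epsilon n-o(n),\]
and (\ref{dens}) applies.
Under (a), take for \(R_n\) the average of \(Q_v\) over the \(n\)th list.

\noindent (b) \(\Rightarrow\) (c)\\
Use families that ignore \(v\).

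\noindent (c) \(\Rightarrow\) (d)\\
We read the stakes of a gambler on \(x\) as forecasts of \(y\), an exchange of roles in the spirit of defensive forecasting \cite{vts}.
Suppose that (d) fails.
Take a rational \(\epsilon\in(0,1/2)\) whose binary entropy is less than \(\Dimp(y)\).
No polynomial-time predictor of \(y_i\) from \(y_1^{i-1}\) makes at most \(\epsilon n\) mistakes on \(y_1^n\) for all large \(n\).
Otherwise the p-measure giving probability \(1-\epsilon\) to the predicted digit would contradict the choice of \(\epsilon\).
So every such predictor makes at least \(\epsilon n/4\) mistakes in \((n,2n]\) for infinitely many powers of two \(n\).

Let \(T\) consist of the strings \(\rho\), of any even length \(2n\), with
\[\sum_{n<i\le2n}(2\rho_i-1)y_i\ge\epsilon n/16 .\]
We show that \(T\) is reachable.
Given \(\sigma,D,\eta\), choose \(\sigma'\) extending \(\sigma\) such that \(D(\sigma')\le D(\sigma)\) and \(D(\sigma')\) is within \(\epsilon\eta/16\) of the infimum of \(D\) on extensions of \(\sigma\).
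For each power of two \(n>|\sigma'|\) build \(\rho\) of length \(2n\) as follows.
Extend \(\sigma'\) to length \(n\), always taking the least digit that does not increase \(D\).
For \(n<i\le2n\) put
\[g_i:=\frac n\eta\bigl(D(\rho_1^{i-1}1)-D(\rho_1^{i-1})\bigr),\]
and let \(\rho_i=1\) exactly when \(y_i\ge g_i\).
This step changes \(D\) by \((2\rho_i-1)g_i\eta/n\).
Summing over \(n<i\le2n\), we obtain
\begin{equation}\label{ident}
\sum(2\rho_i-1)y_i=\sum|y_i-g_i|+\frac n\eta\bigl(D(\rho)-D(\rho_1^n)\bigr).
\end{equation}
The left side is at most \(n\), so \(D(\rho)\le D(\rho_1^n)+\eta\), and (\ref{cheap}) holds.

The index \(i\) determines \(n\), and \(g_i\) is computable from \(y_1^{i-1}\) in polynomial time.
Predict \(y_i=1\) exactly when \(g_i\ge1/2\).
Each mistake has \(|y_i-g_i|\ge1/2\), so \(\sum|y_i-g_i|\ge\epsilon n/8\) for some \(n\).
By the choice of \(\sigma'\), the last term of (\ref{ident}) is at least \(-\epsilon n/16\).
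Thus \(\rho\in T\).

Hence there is a p-random \(x\) for which \(\sum_{i\le n}(2x_i-1)y_i\) is not \(o(n)\).
The frequency of ones in \(x/y\) does not tend to \(1/2\), and a coin with a small rational bias shows that \(\dimp(x/y)<1\).
\qed

\smallskip
Thus the implication for which \cite{tak1} uses weak randomness of \(y\) holds in polynomial time without that hypothesis.
The other implication is the delicate one.
The next proof builds a measure by approximate counting, as in \cite{hv}.

\begin{prop}\label{pnp}
If \(\mathrm{P}=\mathrm{NP}\), then (b), (c) and (d) are equivalent.
\end{prop}
\noindent Proof)
Assume (d), and fix a positive p-family \(Q\) and \(\epsilon>0\).
Take a positive p-measure \(P\) with \(P(y_1^n)\ge2^{-\epsilon n/2}\) for large \(n\), and put \(M_n:=\sum_{|v|=n}P(v)Q_v\).
For \(|w|\le n\), each term of \(M_n(w)\) is a positive rational computable in time polynomial in \(n\).
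After scaling and rounding, with relative error \(2^{-n}\), the sum is a \(\#\mathrm P\) function.
Such functions can be approximated within any inverse polynomial relative error in polynomial time with a \(\Sigma_2^p\) oracle \cite{stock}.
So if \(\mathrm{P}=\mathrm{NP}\), we can compute in polynomial time rationals \(A_n(w)\) with
\[M_n(w)\le A_n(w)\le(1+1/n)M_n(w).\]
Let \(R_n\) give the digit \(b\) after \(w\) the probability \(A_n(wb)/(A_n(w0)+A_n(w1))\) if \(|w|<n\), and \(1/2\) otherwise.
Then \(R_n(w)\ge M_n(w)/e\) for \(|w|=n\), which gives (\ref{dom}).
\qed

\smallskip
We turn to (H1) and (H2).
Iterating \(G\) stretches a key \(\kappa\) to a string \(G_\ell(\kappa)\) of any length \(\ell\), in time bounded by one fixed polynomial in \(\ell+|\kappa|\).
The usual hybrid argument \cite[Sec.~3.3.2]{goldreich} loses a factor \(\ell\) in advantage and an additive polynomial in size.
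It gives the following.

\smallskip\noindent
(\(*\)) For each \(c\) there is a key length \(k=k(n)\) such that, for large \(n\) and \(\ell\le n^c\), no circuit of size \(n^c\) distinguishes \(G_\ell(\kappa)\), with \(\kappa\) uniform in \(\{0,1\}^k\), from a uniform string with advantage \(1/n\).
Under (H1) we can take \(k=\lceil n^\epsilon\rceil\) for any fixed \(\epsilon>0\).
Under (H2) we can take \(k=C\lceil\log n\rceil\), with an integer \(C\) depending on \(c\).
\smallskip

The next two proofs draw a key from a string of high complexity.
That idea is known in derandomization; see Trevisan \cite{trevisan} and, for inner products, Hirahara \cite{hirahara}.
The difficulty here is that the compressor sees only the selected digits, while the algorithm that reconstructs \(y\) does not know which digits these are.

\begin{prop}\label{exact}
Under (H2), (a) and (b) are equivalent.
Under (H1), (b) implies \(K(y_1^n)=O(n^\epsilon)\) for every \(\epsilon>0\).
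In either case, if \(y\) violates the stated complexity bound, then the lower limit in (\ref{adm}) is \(0\) for some p-random \(x\) and some p-family \(Q\).
\end{prop}
\noindent Proof)\\
\emph{The key.}
By (\ref{dens}) there is an integer \(q\) with \(m_n\ge2n/q\) for large \(n\).
Cut the coordinates into consecutive cells of length \(q\).
Call a cell usable if \(y\) has at least two ones in it.
For large \(t\) the first \(t\) cells contain at least \(2t\) ones, so at least \(t/q\) of them are usable.

For large \(N\) put \(n:=qN^3\).
Take the first \(N^2\) usable cells after the \(N\)th cell; they lie in \([1,n]\).
Split them into \(N\) consecutive groups of \(N\) cells.
For \(t\le N\) define \(v_t\in\{0,1\}^n\) as follows.
In the \(i\)th cell of the \(t\)th group, \(v_t\) has ones at the first \(1+y_i\) places selected by \(y\).
It is zero everywhere else.
Any nonempty sum of distinct \(v_t\) reveals \(y_1^N\): count the ones in each of its first \(N\) nonzero cells.

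For \(u\in\{0,1\}^n\) and \(1\le k\le N\) put
\[\kappa_k(u):=(\langle v_1,u\rangle,\ldots,\langle v_k,u\rangle)\bmod2 .\]
Each \(v_t\) is supported on selected places, so \(\kappa_k(u)\) is computable in polynomial time from \(k\), \(u/y_1^n\) and \(y_1^n\).
Let \(T\) be the set of all strings \(u\,G_{n^2}(\kappa_k(u))\), over all such \(N,k,u\).

\noindent\emph{Case 1: \(T\) is reachable.}
Take a p-random \(x\) with infinitely many prefixes in \(T\).
Given \(v\) of length \(L=n+n^2\), where \(n=qN^3\), let \(Q(\cdot|v)\) be the law of the following experiment, in which \(v\) plays the role of \(y\).
Choose \(k\le N\) uniformly.
Output one fair bit for each selected place up to \(n\), and compute the key from these bits.
Then output the digits of \(G_{n^2}(\text{key})\) selected by the last \(n^2\) digits of \(v\), followed by fair bits.
If \(v\) has the wrong length or too few usable cells, use the uniform measure.

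This is a p-family.
If \(x_1^L\in T\), then \(Q(x_1^L/y_1^L\,|\,y_1^L)\ge2^{-n}/N\).
Since \(m_L\ge2n^2/q\), the lower limit in (\ref{adm}) is \(0\).

\noindent\emph{Case 2: \(T\) is not reachable.}
Fix \(\sigma,D,\eta\) that witness this, and let \(\theta\) be as in (\ref{theta}).
Let \(N\) be large, and let \(u'\) denote \(u\) with its first \(|\sigma|\) digits replaced by \(\sigma\).
Define \(f:\{0,1\}^n\times\{0,1\}^k\to\{0,1\}\) by
\[f(u,\kappa)=1\iff D(u'G_{n^2}(\kappa))>D(\sigma)+\eta .\]
This function is computable in polynomial time without access to \(y\).
Since \(\kappa_k(u')=\kappa_k(u)\), we have \(f(u,\kappa_k(u))=1\) for all \(u\).

For each \(u\), the test \(D(u'w)>D(\sigma)+\eta\) on \(w\in\{0,1\}^{n^2}\) has a circuit of size \(n^c\), with \(c\ge2\) independent of \(N\) and \(u\).
Choose \(k\) by (\(*\)) for this \(c\), with \(\epsilon<1/3\) under (H1), so that \(k\le N\).
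For uniform \(u\) and \(w\) the test succeeds with probability at most \(1-2\theta\).
Hence the mean of \(f\) is at most \(1-\theta\).

Expand \(f(u,\kappa)=\sum_{a,b}\hat f(a,b)(-1)^{\langle a,u\rangle+\langle b,\kappa\rangle}\).
Averaging \(f(u,\kappa_k(u))\) over \(u\) gives
\[1=\sum_{b\in\{0,1\}^k}\hat f\Bigl(\sum_tb_tv_t,\;b\Bigr).\]
The term \(b=0\) is the mean of \(f\).
So some \(b\ne0\) has a term of at least \(\theta2^{-k}\), and the index of this coefficient reveals \(y_1^N\).
By Parseval's identity, at most \(4^k/\theta^2\) coefficients are this large.
Therefore
\[K(y_1^N)\le2k+O(\log N).\]
Under (H1) this is \(O(N^{3\epsilon})\), with \(\epsilon\) arbitrarily small.

Under (H2), \(2^k\) is polynomial in \(N\).
Given access to a Boolean function of \(r\) variables, the Goldreich--Levin algorithm \cite{gl}, \cite[Sec.~3.5]{odonnell} runs in time polynomial in \(r\) and \(1/\tau\), and with probability at least \(1/2\) it prints a list containing the indices of all coefficients of modulus at least \(\tau\).
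Apply it to \(f\) with \(\tau=\theta2^{-k}\), and decode each index.
We obtain a randomized polynomial-time algorithm whose list contains \(y_1^N\) with probability at least \(1/2\).

The successful coin sequences are recognized by a polynomial-size circuit with \(y_1^N\) wired in.
By a second use of (\(*\)), one of them is generated by a key of length \(C'\lceil\log n\rceil\), for a constant \(C'\).
Running the algorithm on all such keys proves (a).

Thus the complexity bounds hold in Case 2, and (b) fails in the stated way in Case 1.
Proposition \ref{chain} supplies (a)\(\Rightarrow\)(b).
\qed

\smallskip
If \(y\) is hidden from the compressor, the threshold is different.

\begin{prop}\label{hidden}
Suppose that \(\liminf m_n/n>1/2\) and (c) holds.
Then \(K(y_1^n)=O(\log^2n)\) under (H2), and \(K(y_1^n)=O(n^\epsilon)\) for every \(\epsilon>0\) under (H1).
Without any hypothesis, some \(y\) of density one satisfies (c) and has \(K(y_1^n)\ge\frac14\log^2n\) infinitely often.
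\end{prop}
\noindent Proof)\\
\emph{Preparation.}
Fix a rational \(\gamma>0\) with \(\liminf m_n/n>1/2+\gamma\).
Call \(w\in\{0,1\}^\ell\) \emph{thin} if, for each \(m\ge(1/2+\gamma)\ell\), it has at most \(2^{m-\gamma^2\ell}\) distinct subsequences of length \(m\).
By greedy embedding, a fixed string of length \(m\) is a subsequence of a uniform \(w\) with the probability that \(\ell\) fair coins show at least \(m\) heads.
This is at most \(e^{-2\gamma^2\ell}\), so a uniform \(w\) is thin with probability \(1-o(1)\).
Dynamic programming over greedy embeddings counts, in polynomial time, the distinct subsequences with a given length and a given prefix.

For \(2k\le m\) there is an extractor \(E_{m,k}(z,s)\), computable in time polynomial in \(m\), with input length \(m\), seed length \(O(\log m)\), output length \(k\), min-entropy threshold \(2k\) and error \(1/m\) \cite[Thm.~1.5]{guv}.
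In particular, if \(B\subset\{0,1\}^k\) has density above \(1/m\), then
\begin{equation}\label{ext}
\#\{z:\ E_{m,k}(z,s)\notin B\text{ for all }s\}<4^k .
\end{equation}
Let \(T\) be the set of strings \(uw\), with \(|u|=n\) for some \(n\), such that \(w\) is thin and
\[w=G_{n^2}\bigl(E_{m_n,k}(u/y_1^n,s)\bigr)\quad\text{for some }k,s.\]

\noindent\emph{\(T\) is not reachable.}
Define \(Q_L\) by the following experiment.
Choose uniformly a triple \(n,m,k\le L\) with \(2k\le m\), and then a seed \(s\).
Output \(m\) fair bits \(z\).
Next output a uniform element of the set of subsequences of length \(L-m\) of \(G_{n^2}(E_{m,k}(z,s))\), if this set is nonempty.
Continue with fair bits.
There are polynomially many choices of \(n,m,k,s\), so this is a p-family.

Let \(uw\in T\) with \(n=|u|\) large, and put \(L:=m_{n+n^2}\).
Then \(L-m_n\ge(1/2+\gamma)n^2\) and \(L\le2n^2\), so
\[Q_L\bigl((uw)/y\bigr)\ge2^{-L+\gamma^2L/2}\,L^{-O(1)}.\]
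If \(T\) were reachable, Lemma \ref{glue} would give \(\dimp(x/y)<1\) for a p-random \(x\), contrary to (c).

\noindent\emph{The upper bound.}
Fix \(\sigma,D,\eta\) witnessing that \(T\) is not reachable, and \(\theta\) as in (\ref{theta}).
For \(u\in\{0,1\}^n\) extending \(\sigma\), let \(B(u)\) be the set of \(\kappa\in\{0,1\}^k\) such that \(G_{n^2}(\kappa)\) is thin and \(uG_{n^2}(\kappa)\) satisfies (\ref{cheap}).
With \(k\) chosen by (\(*\)), the average density of \(B(u)\) is at least \(2\theta-o(1)\).
Let \(U\) be the set of these \(u\) for which \(B(u)\) has density at least \(\theta/2\).
For large \(n\), the density of \(U\) in \(\{0,1\}^n\) is at least the constant \(\mu:=\theta2^{-|\sigma|}\).

For \(u\in U\), no seed sends \(u/y_1^n\) into \(B(u)\), since that would give an element of \(T\) satisfying (\ref{cheap}).
By (\ref{ext}), \(2k\) bits describe \(u/y_1^n\) once \(u,k,m_n\) are known.

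Call a pair of coordinates \(i\ne j\) exceptional if \(u_i\ne u_j\) for less than a quarter of \(U\).
Parseval's identity for the indicator of \(U\) shows that there are at most \(4/\mu\) exceptional pairs.
Take \(r=O(\log n)\) with \(n^2(3/4)^r<1\).
Some \(u^1,\ldots,u^r\in U\) separate all the other pairs, and such a tuple can be found by search from \(n\) and \(k\).
If \(i\) lies in no exceptional pair, then \(y_i=1\) exactly when the column \((u^1_i,\ldots,u^r_i)\) occurs in the matrix with rows \(u^t/y_1^n\).
The remaining \(O(1)\) digits of \(y_1^n\) can be given directly.
Thus \(K(y_1^n)\le2kr+O(\log n)\), which proves both bounds.

\noindent\emph{Sharpness.}
Let \(n_j:=2^{2^j}\) for \(j\ge2\).
After place \(n_j\) put \(\log n_j\) consecutive cells of length \(\sqrt{n_j}\).
Let \(y\) have a single one in each cell, and ones everywhere outside the cells.
Then \(y\) has density one.
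By counting, the ones can be placed so that \(K(y_1^{2n_j})\ge\frac12\log^2n_j\) for all \(j\).

Let \(y'\) be the same sequence with each of these ones moved to the start of its cell.
It is computable in polynomial time, so \(\dimp(x)=1\) implies \(\dimp(x/y')=1\) by Proposition \ref{chain}.
The sequences \(x/y\) and \(x/y'\) agree outside a polynomial-time set of places with \(O(\log m)\) elements up to \(m\).
Given a p-measure \(Q\), let \(Q_m\) be its average over all ways of flipping these digits.
This is a p-family, and
\[Q_m((x/y')_1^m)\ge m^{-O(1)}Q((x/y)_1^m).\]
Lemma \ref{glue} gives \(\dimp(x/y)=1\).
\qed

\begin{example}
Both examples of \cite{tak1} satisfy (a), and hence (b).
The Champernowne sequence is computable in polynomial time.
The prefixes of a Sturmian sequence, even a noncomputable one, are balanced words.
There are \(O(n^3)\) balanced words of length \(n\) \cite{mignosi}, and they can be listed length by length.
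\end{example}

\begin{example}
Under (H1), condition (d) does not even protect the law of large numbers.
We use blocks of generator outputs, in the manner of \cite{npas}.
Let \(x\) be the concatenation of the blocks \(G_{2^j}(\kappa_j)\), where the \(\kappa_j\) are independent uniform keys of length \(\lceil2^{j/2}\rceil\).
Fix a positive p-martingale.
By Ville's inequality and (\(*\)), for large \(j\) the probability that it gains a factor \(j^2\) at some point of block \(j\) is at most \(j^{-2}+2^{-j}\).
The Borel--Cantelli lemma gives \(\dimp(x)=1\) almost surely.

Obtain \(y\) from \(x\) by overwriting the start of block \(j\) with \(\kappa_j\).
The law \(P\) of \(y\) is a p-measure, and \(-\log P(y_1^n)=O(\sqrt n)\).
So \(y\) is weakly random for \(P\) and satisfies (d).
But \(x_1^n\) and \(y_1^n\) differ in only \(O(\sqrt n)\) places.
Hence \(y\) has density \(1/2\), and the frequency of ones in \(x/y\) tends to \(1\).
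\end{example}

\begin{example}\label{few}
Assume (H2), and let \(g\ge0\) be nondecreasing and unbounded.
There is a p-random \(x\), and a \(y\) with at most \(g(n)\) zeros in \(y_1^n\) for every \(n\), such that \(\dimp(x/y)=0\).

We use Lemma \ref{diag} and the checksum \(\sum_iiw_i\bmod N\) of single-deletion codes \cite{lev}.
In a uniform block of length \(N^2\), the \(t\)th one from the right is preceded by a zero with probability \(1/2\), independently for different \(t\), until the block is exhausted.
Deleting that zero lowers the checksum by \(t\).
So with probability \(1-o(1)\), one deletion can produce any checksum.

At stage \(j\) we are given \(\sigma,D,\eta\), and \(y\) has \(z\) zeros so far.
Take \(C\) from (\(*\)), with \(n=N\), for circuits that test (\ref{cheap}) on strings of length at most \(2N^3\).
Let \(N\ge j(C+1)\) be a large power of two with \(g(N)\ge z+C\).
Extend \(\sigma\) by fair bits to length \(N\).
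Append \(C\) uniform blocks of length \(N^2\), and then \(G_{N^3}(\kappa)\) for a uniform key of length \(C\log N\).
With probability at least \(2\theta-o(1)\), (\ref{cheap}) holds and every block admits every checksum.
Fix such an outcome, and let \(y\) delete one digit from each block so that the checksums spell \(\kappa\).

Let \(L\ge N^3\) be the length of the part of \(x/y\) now defined.
Given \(N,z,C\), its last \(N^3\) digits are computable in polynomial time from the others, which number at most \(L/j\).
Averaging over the triples \(N,z,C\le L\) gives a p-family with \(Q_L((x/y)_1^L)\ge L^{-3}2^{-L/j}\).
Lemma \ref{glue} shows that \(\dimp(x/y)=0\).
\end{example}

\section{Discussion}
If \(g(n)=o(n)\), the sequence \(y\) of Example \ref{few} has density one.
It therefore preserves both normality and maximal Kolmogorov complexity rate, although it destroys the intermediate notion.

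The proofs of Propositions \ref{chain} and \ref{pnp} relativize.
With a PSPACE-complete oracle they show, without any complexity assumption, that (b), (c) and (d) are equivalent for measures computable in polynomial space.
So Takahashi's equivalence extends down to polynomial space, and under (H1) it does not extend to polynomial time.

The hardness assumptions cannot be dropped without proving \(\mathrm{P}\ne\mathrm{NP}\).
To see this, let \(y\) have Martin-L\"of random digits at the squares and ones elsewhere.
It satisfies (d), and \(K(y_1^n)\ge\sqrt n-O(1)\).
If \(\mathrm{P}=\mathrm{NP}\), it satisfies (b) and (c) by Proposition \ref{pnp}.

Proposition \ref{hidden} gives the largest order of complexity allowed by (c) under (H2), but it does not characterize (c).
We do not know whether its upper bounds hold when the lower density is at most \(1/2\).

\end{document}
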